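\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathscr{A}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A lower bound on the overshoot of NID regularizations with vanishing Gaussian smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear isotropic diffusion (NID) regularizer of Hahn, Rigaud and Schm\"ahl applies a non-convex penalty to a gradient smoothed by a Gaussian of width $\sigma$. Its theory is set in $L_2$. We show that the $L_2$ bounds cannot be improved to any $L_q$, $q>2$, uniformly in $\sigma$. We consider periodic planar images and penalties of bounded, logarithmic or sublinear power type, with threshold at least one and weights that do not degenerate. If stationary points of bounded energy converge weakly as $\sigma\to0$ to an image outside $H^1$, then their $L_q$ norms are at least $\sigma^{1/q-1/2+o(1)}$. This holds for any fixed bounded forward operator, data and Tikhonov parameter. For bounded and logarithmic penalties the exponent is attained by global minimizers in the denoising of a binary image. The underlying inequality fails for the smoothed total variation. We also treat computerized tomography with vanishing noise.
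\end{abstract}

\section{Introduction}

Let $\A:L_2(\Omega)\to\Y$ be a bounded linear operator into a Hilbert space. In many imaging problems the solution of $\A f=g$ is piecewise smooth, and a regularization should suppress noise while keeping the edges. For this purpose Hahn, Rigaud and Schm\"ahl \cite{HRS} minimize
\begin{equation}\label{eq:T}
\T(f)=\frac12\|\A f-g\|_\Y^2+\Reg(f)+\frac\alpha2\|f\|_2^2,
\qquad
\Reg(f)=\int_\Omega P(|\nabla G_\sigma*f|)\rmd x,
\end{equation}
where $G_\sigma(x)=(2\pi\sigma^2)^{-1}e^{-|x|^2/2\sigma^2}$ and $P$ is non-convex. For fixed $\sigma$ they prove existence, stability and convergence in $L_2$. They also give a gradient method whose accumulation points are stationary.

The Gaussian is there to make $\Reg$ weakly lower semicontinuous, and $\nabla G_\sigma*f$ is meant as an approximation of $\nabla f$. One would therefore like estimates that persist as $\sigma\to0$. Since grey values are bounded, one would also like a stronger norm than that of $L_2$. We show that these two improvements are incompatible with the presence of edges.

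\subsection{Smoothed gradients meet the maximum principle}

Perona and Malik \cite{PM} proposed the diffusion functions $\varphi(s)=(1+s)^{-1}$ and $\varphi(s)=e^{-s}$. Their flux $t\varphi(t^2)$ decreases for large $t$, and this backward diffusion sharpens edges. Catt\'e, Lions, Morel and Coll \cite{CLMC} made the equation well-posed by smoothing the gradient inside $\varphi$ only, which preserves the extremum principle \cite{W}. Variational denoising with an unsmoothed gradient also obeys a maximum principle \cite{RSW}. The Gaussian was moved into the functional by Scherzer and Weickert \cite{SW}, whose model is \eqref{eq:T} with $\A=I$, $\alpha=0$ and a logarithmic $P$. There, truncating $f$ need not decrease the penalty.

Other regularizations of the Perona--Malik functional are well understood in the singular limit. Free discontinuity limits are known for finite differences \cite{MN}, for second order perturbations \cite{BCG} and for perturbations of higher order \cite{BF}. Gobbino and Picenni \cite{GP1,GP2} describe the minimizers of the one-dimensional second order model as staircases with cubic transitions. Caselli, Freguglia and Picenni \cite{CFP} show that limits of the corresponding flows obey the maximum principle, although the flows themselves may violate it. We know of no earlier bound on the size of the violation for stationary points of \eqref{eq:T}.

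\subsection{Setting and results}

We take $\Omega=[-1,1]^2$ with periodic extension, so that $\Omega$ is a torus, and write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$. For a weight $\gamma>0$ and a threshold $\lambda\ge1$ let
\[
P(t)=\Lambda\,p(t^2/\lambda^2),\qquad \Lambda=\gamma\lambda^2,\qquad p(s)=\int_0^s\varphi .
\]
We put
\[
L=\log(1/\sigma),\qquad r=\sigma\sqrt L .
\]
The diffusion function $\varphi\ge0$ is fixed and continuous, with $\varphi(0)>0$. It belongs to one of three classes, each of which comes with a number $\beta$:
\begin{itemize}
\item[(B)] \emph{bounded}: $\int_0^\infty\varphi<\infty$ and $s\varphi(s)\to0$ as $s\to\infty$. Here $\beta=\Lambda r$.
\item[(L)] \emph{logarithmic}: $0<c\le(1+s)\varphi(s)\le C$. Here $\beta=\Lambda rL$.
\item[(P)] \emph{power}: $\varphi(s)=(1+s)^{\theta/2-1}$ with $0<\theta<1$. Here $\beta=\Lambda\lambda^{-\theta}\sigma^{1-\theta}$.
\end{itemize}
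Both functions of Perona and Malik are included. So are sums of them over several thresholds, such as the model NID~1 of \cite{HRS}, provided that the terms share one $\sigma$ and that weights and thresholds have fixed ratios.

Up to constants, $\gamma$ bounds the penalty of a smooth image and $\beta$ bounds the penalty of an edge. If either tends to zero, the minimizers of \eqref{eq:T} tend to the ordinary Tikhonov solution. Otherwise, we prove that every sequence of bounded penalty whose weak limit is not in $H^1$ satisfies
\[
\|f\|_q\,\|\Reg'(f)\|_2\ \ge\ \sigma^{1/q-1/2+o(1)},\qquad 2<q\le\infty .
\]
At stationary points of bounded energy the second factor is bounded, so the first one blows up. No minimality is needed, which matters because a gradient method can only be expected to find stationary points.

The mechanism is the following. Since $P$ is sublinear, an edge of $G_\sigma*f$ saves energy by becoming narrower. Narrowing it is a deconvolution of $f$, and the quadratic terms of \eqref{eq:T} can resist this only if $f$ is large. Section~\ref{sec:stress} expresses this balance through the stress tensor, and Section~\ref{sec:main} proves the lower bound. The use of stress tensors and monotonicity formulas for critical points is classical, see \cite{HT}, and so are Gaussian weights in such formulas \cite{H}. We also use a Remez inequality of Kovrijkine \cite{K} and, in class (B), the idea of the div-curl lemma \cite{M}.

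Section~\ref{sec:sharp} shows that the exponent is optimal in classes (B) and (L), and that the inequality fails for the smoothed total variation. Section~\ref{sec:ct} draws the consequences for the regularization method and for tomography. All results are asymptotic as $\sigma\to0$, with constants that we have not optimized. They do not contradict the theorems of \cite{HRS}, and they make no claim about a fixed pixel grid or about the adaptive scheme of that paper.

\section{The stress tensor of the NID regularizer}\label{sec:stress}

In this section $f$ ranges over a bounded subset of $L_2(\Omega)$ and $\sigma$ is sufficiently small. The constants $c,C>0$ may depend on this subset and on $\varphi$, but not on $\sigma,\gamma,\lambda$. We set
\[
v=G_\sigma*f,\qquad E=P(|\nabla v|),\qquad Q=2\gamma\,\varphi(|\nabla v|^2/\lambda^2)\,\nabla v .
\]
In all three classes $\sqrt s\,\varphi(s)$ is bounded, so that
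\begin{equation}\label{eq:flux}
\|Q\|_\infty\le\sup P'\le C\gamma\lambda\le C\Lambda .
\end{equation}
The $L_2$-gradient of $\Reg$ and the stress tensor are
\[
F=\Reg'(f)=-\dv G_\sigma*Q,\qquad S=E\,I-N,\quad\text{where }N=Q\otimes\nabla v .
\]
The matrix $N$ is symmetric and positive semidefinite.

The penalty hardly sees frequencies above $W:=6\sqrt L/\sigma=6L/r$. Let $\Pi$ be the Fourier multiplier $\chi(\xi/W)$, where $\chi$ is smooth and radial, $0\le\chi\le1$, $\chi=1$ on $|\xi|\le1$ and $\chi=0$ on $|\xi|\ge2$. It is the convolution with $W^2k(W\cdot)$ for a fixed Schwartz function $k$. Hence
\begin{equation}\label{eq:Pi}
\|\nabla\Pi f\|_q\le CW\|f\|_q,\qquad \|\nabla\Pi f\|_1\le C\TV(f).
\end{equation}
For every $u\in L_2(\Omega)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\|G_\sigma*(u-\Pi u)\|_{C^2}
\le C\Big(\sum_{|\xi|\ge W}|\xi|^4e^{-\sigma^2|\xi|^2}\Big)^{1/2}\|u\|_2
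\le C\sigma^6\|u\|_2,
\end{equation}
because the sum is at most $C\sigma^{-6}e^{-\sigma^2W^2/2}=C\sigma^{12}$.

We fix $q,\tilde q\in[1,\infty]$ with $1/m:=1/q+1/\tilde q\le1$ and denote conjugate exponents by primes. The quantity to be bounded from below is
\begin{equation}\label{eq:Theta}
\Theta=r^{2-1/m}\,\|\nabla\Pi f\|_q\,\|F\|_{\tilde q}.
\end{equation}
A deformation of $v$ is in general not the Gaussian smoothing of any $L_2$ function. The first lemma says that deformations at scale $r$ can nevertheless be used as variations.

\begin{lemma}\label{lem:stress}
For every $\eps\in(0,1]$ and all sufficiently small $\sigma$,
\[
\|\dv(G_{\eps r}*S)\|_m\le C_\eps\big(r^{1/m-2}\,\Theta+\Lambda\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $Y$ be a vector valued trigonometric polynomial and $X=G_{\eps r}*Y$. Since $\nabla E=D^2v\,Q$, we have $Q\cdot\nabla(X\cdot\nabla v)=X\cdot\nabla E+N:DX$. Integrating by parts,
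\begin{equation}\label{eq:inner}
\int_\Omega Y\cdot\dv(G_{\eps r}*S)=-\int_\Omega S:DX=\int_\Omega Q\cdot\nabla(X\cdot\nabla v).
\end{equation}
On the right we split $\nabla v=G_\sigma*u+\nabla G_\sigma*(f-\Pi f)$ with $u=\nabla\Pi f$. By \eqref{eq:flux} and \eqref{eq:tail}, the second part contributes at most
$C\Lambda\sigma^6(\|X\|_1+\|DX\|_1)\le C\Lambda\sigma\|Y\|_{m'}$.

For the first part write $X=G_\sigma*Z$, where $Z=G_\varrho*Y$ and $\varrho=(\eps^2r^2-\sigma^2)^{1/2}\ge\eps r/2$. Then
\[
(G_\sigma*Z)\cdot(G_\sigma*u)=G_\sigma*\phi,\qquad
\phi=\sum_{\mu\in\mathbb N_0^2}\frac{(-\sigma^2)^{|\mu|}}{\mu!}\,\partial^\mu Z\cdot\partial^\mu u .
\]
This is the classical formula for the Wick product. For two exponentials with frequencies $\xi,\xi'$ it reads
\[
e^{-\sigma^2(|\xi|^2+|\xi'|^2)/2}=e^{-\sigma^2|\xi+\xi'|^2/2}\,e^{\sigma^2\xi\cdot\xi'},
\]
and it follows for trigonometric polynomials by bilinearity. The first part of \eqref{eq:inner} therefore equals $\int Q\cdot\nabla G_\sigma*\phi=\int F\phi$.

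The Gaussian $L_2$ norms of the Hermite polynomials give $\|\partial^\mu G_\varrho\|_{L_1(\R^2)}\le\sqrt{\mu!}\,\varrho^{-|\mu|}$. Bernstein's inequality gives $\|\partial^\mu u_j\|_q\le(2W)^{|\mu|}\|u_j\|_q$. Since $1/\tilde q'=1/m'+1/q$, H\"older's inequality yields
\[
\|\phi\|_{\tilde q'}\le 2\sum_\mu\frac{(2\sigma^2W/\varrho)^{|\mu|}}{\sqrt{\mu!}}\;\|Y\|_{m'}\|u\|_q
\le C_\eps\|Y\|_{m'}\|u\|_q,
\]
where we used $2\sigma^2W/\varrho\le24/\eps$. The assertion follows by duality.
\end{proof}

Next we use the analyticity of $v$ to pass from one steep point to a steep set of area comparable to $r^2$. Let $\ell_k=16^{-k}$ and $D_k(x)=x+\ell_kr\,[-1,1]^2$.

\begin{lemma}\label{lem:remez}
Let $\eps>0$ and $k_0\in\mathbb N$. There is $k_1=k_1(\eps,k_0)$ with the following property for all sufficiently small $\sigma$. If $\tau\ge1$ and $|\nabla v(x)|\ge\sigma^{-\eps}\tau$, then for some $k\in[k_0,k_1]$
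\begin{equation}\label{eq:density}
|\{y\in D_k(x):|\nabla v(y)|<\tau\}|\le C\ell_k^2\,|D_k(x)|,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:remez}.
\end{proof}

For unbounded penalties, the two lemmas and a monotonicity formula limit the set of lines that can meet a steep point.

\begin{proposition}\label{prop:lines}
Let $\varphi$ be of class (P), or of class (L) with $\theta:=0$. Let $\eps>0$ and $\tau\ge1$, and let $Z$ be the projection of $\{|\nabla v|\ge\sigma^{-\eps}\tau\}$ onto a coordinate axis. Then for $4\le\kappa\le1/r$,
\[
P(\tau)\,|Z|\le C_\eps\,\kappa^\theta\Big(\frac{\Reg(f)}{\kappa r}+\Lambda\log\kappa+\frac{\kappa\,\Theta}{r}\Big).
\]
\end{proposition}

\begin{proof}
In both classes $2s\varphi(s)\le\theta p(s)+C$, that is, $\tr N\le\theta E+C\Lambda$. Put $e_\rho=G_\rho*E$ and $b=\dv(G_r*S)$. For $\rho\ge2r$ let $\hat\rho=(\rho^2-r^2)^{1/2}\ge\rho/2$. From $\partial_\rho G_\rho=\rho\Delta G_\rho$ and $E\,I=N+S$ we obtain
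\[
\partial_\rho e_\rho=\rho\sum_{i,j}\partial_i\partial_jG_\rho*N_{ij}+\rho\,\dv(G_{\hat\rho}*b).
\]
Now $D^2G_\rho\ge-\rho^{-2}G_\rho I$ as matrices, $N\ge0$, and $\hat\rho\,|\nabla G_{\hat\rho}|\le CG_{2\hat\rho}$. Hence, pointwise in $\Omega$,
\[
\partial_\rho(\rho^\theta e_\rho)\ge-C\rho^\theta\big(\Lambda/\rho+G_{2\hat\rho}*|b|\big).
\]
Integration from $2r$ to $\kappa r$ gives
\begin{equation}\label{eq:mono}
e_{2r}\le C\kappa^\theta\Big(e_{\kappa r}+\Lambda\log\kappa+\int_{2r}^{\kappa r}G_{2\hat\rho}*|b|\rmd\rho\Big).
\end{equation}

Say that $Z$ is the projection onto the second axis, and set $\|u\|_*=\int\sup_{x_1}|u|\rmd x_2$. Gaussian smoothing in $x_2$ does not increase this norm. H\"older's inequality in $x_1$ therefore gives $\|G_\rho*u\|_*\le C\rho^{-1/l}\|u\|_l$ for $\rho\le2$ and $l\in[1,\infty]$. With $l=1$ we get $\|e_{\kappa r}\|_*\le C\Reg(f)/(\kappa r)$. With $l=m$ and Lemma~\ref{lem:stress}, the norm of the integral in \eqref{eq:mono} is at most
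\[
C\kappa r^{1-1/m}\|b\|_m\le C(\kappa\Theta/r+\Lambda).
\]
Finally, apply Lemma~\ref{lem:remez} with $k_0$ so large that $C\ell_{k_0}^2\le1/2$. Since $P$ is nondecreasing, $e_{2r}(x)\ge c_\eps P(\tau)$ wherever $|\nabla v(x)|\ge\sigma^{-\eps}\tau$. Thus $\|e_{2r}\|_*\ge c_\eps P(\tau)|Z|$, which ends the proof.
\end{proof}

\section{A lower bound for images with edges}\label{sec:main}

From now on we consider sequences $\sigma_n\to0$, $\gamma_n>0$, $\lambda_n\ge1$, with the corresponding $L_n,r_n,\beta_n,\Reg_n$. We call the weights \emph{non-degenerate} if $\inf_n\gamma_n>0$ and $\inf_n\beta_n>0$.

To explain the role of $\beta$, call $u$ a \emph{cartoon} if it takes finitely many values and is locally constant outside a closed set $J$ with $|\{\dist(\cdot,J)<\rho\}|\le C\rho$ for all $\rho>0$. A non-constant cartoon is not in $H^1(\Omega)$.

\begin{lemma}\label{lem:cartoon}
If $u$ is a cartoon, then $\Reg(u)\le C_u\,\beta$ for small $\sigma$.
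\end{lemma}

\begin{proof}
With $d=\dist(x,J)$ we have $|\nabla G_\sigma*u(x)|\le C\sigma^{-1}e^{-d^2/4\sigma^2}$. In class (P) we use $P(t)\le C\Lambda(t/\lambda)^\theta$ and $\int e^{-\theta d^2/4\sigma^2}\le C\sigma$. In classes (B) and (L) the integrand is at most $C\beta/r$ on the set $\{d<3r\}$, whose area is at most $Cr$. Elsewhere the gradient is at most $C\sigma$, so the integrand is at most $C\Lambda\sigma^2\le C\beta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the weights be non-degenerate, let $f_n\rightharpoonup f_*$ in $L_2(\Omega)$, and let $\sup_n\Reg_n(f_n)<\infty$. Assume that $f_*\notin H^1(\Omega)$, or that $\gamma_n\to\infty$ and $f_*$ is not constant. Let $q,\tilde q\in[1,\infty]$ with $1/q+1/\tilde q\le1$.
\begin{enumerate}[label=\arabic*)]
\item In classes (B) and (L) there is $c>0$ such that, for all large $n$,
\begin{align*}
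\|f_n\|_q\,\|\Reg_n'(f_n)\|_{\tilde q}&\ge c\,L_n^{-1}\,r_n^{1/q+1/\tilde q-1},\\
\TV(f_n)\,\|\Reg_n'(f_n)\|_\infty&\ge c\,r_n^{-1}.
\end{align*}
\item In class (P) the same holds with $\sigma_n^\eps$ in place of $c$, for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Pi} and \eqref{eq:Theta} it suffices to show that $\liminf\Theta_n>0$ in case 1), and that $\Theta_n>\sigma_n^\eps$ for every $\eps>0$ and large $n$ in case 2). Suppose this fails. Along a subsequence we then have $\Theta_n\to0$, respectively $\Theta_n\le\sigma_n^\eps$. We will deduce that
\begin{equation}\label{eq:goal}
\Big|\int_\Omega f_*\dv Y\Big|\le C\,\|Y\|_2\,\limsup_n\gamma_n^{-1/2}
\end{equation}
for all smooth periodic fields $Y$, with $C$ independent of $Y$. This contradicts either assumption on $f_*$. We drop the index $n$, let constants depend on the sequence, and note that $v\rightharpoonup f_*$.

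\emph{Step 1: moderate gradients.} We define a steep set $K$ such that, for all bounded functions $u$,
\begin{equation}\label{eq:moderate}
\int_{\Omega\setminus K}|u|\,|\nabla v|\le C\gamma^{-1/2}\|u\|_2+o(1)\|u\|_\infty .
\end{equation}
On $\{|\nabla v|\le\lambda\}$ we have $E\ge c\gamma|\nabla v|^2$, which gives the first term. It remains to show that the integral of $|\nabla v|$ over $\{|\nabla v|>\lambda\}\setminus K$ tends to zero.

In classes (B) and (L) let
\[
\tau=\lambda\sigma^{-1/8},\qquad K=\{|\nabla v|\ge\sigma^{-1/8}\tau\}.
\]
The set $\{|\nabla v|>\lambda\}$ has area at most $C/\Lambda$, and $\Lambda\ge c/(rL)$. So the integral is at most $C\lambda\sigma^{-1/4}/\Lambda=C\sigma^{-1/4}(\gamma\Lambda)^{-1/2}\to0$.

In class (P) define $t_*$ by $t_*^{1-\theta}=\Lambda\lambda^{-\theta}$. Then $t_*\ge c/\sigma$ and $(t_*/\lambda)^{2-\theta}=\gamma t_*$, so $t_*/\lambda\ge c\sigma^{-1/2}$. For a small $\eta\in(0,1/8)$, to be fixed below, let
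\[
\tau=\sigma^{2\eta}t_*,\qquad K=\{|\nabla v|\ge\sigma^{-\eta}\tau\}.
\]
For $t\ge\lambda$ we have
\begin{equation}\label{eq:power}
P(t)\ge c\Lambda(t/\lambda)^\theta=c\,t\,(t_*/t)^{1-\theta}.
\end{equation}
So the integral is at most $C\sigma^{\eta(1-\theta)}\to0$. This proves \eqref{eq:moderate}.

\emph{Step 2: in classes (L) and (P), both projections of $K$ have measure $o(1)$.} In class (L) we have $P(\tau)\ge c\Lambda L\ge c/r$. Proposition~\ref{prop:lines} gives
\[
|Z|\le C\big(\kappa^{-1}+L^{-1}\log\kappa+\kappa\Theta\big),
\]
and we let $n\to\infty$ and then $\kappa\to\infty$.

In class (P) we have $\tau/\lambda\ge\sigma^{-1/4}$ for large $n$. By \eqref{eq:power}, $P(\tau)\ge c\sigma^{2\eta}/r$ and $P(\tau)\ge c\Lambda\sigma^{-\theta/4}$. With $\kappa=\sigma^{-3\eta/(1-\theta)}$, Proposition~\ref{prop:lines} gives
\[
|Z|\le C\big(\sigma^\eta+(\kappa\sigma^{1/4})^\theta L+\kappa^2\sigma^{\eps-2\eta}\big).
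\]
This tends to zero if $\eta$ is small enough in terms of $\eps$ and $\theta$.

\emph{Step 3: conclusion.} In classes (L) and (P), let $\chi_j$ be the indicator function of the union of the lines in direction $x_j$ that avoid $K$. It does not depend on $x_j$, and $\chi_j\to1$ in $L_2$ by Step~2. Therefore
\[
\int f_*\,\partial_jY_j=\lim\int\chi_j\,v\,\partial_jY_j=-\lim\int\chi_j\,Y_j\,\partial_jv,
\]
and \eqref{eq:goal} follows from \eqref{eq:moderate}.

In class (B) the stress at gradients near the threshold is as large as the stress on $K$, so \eqref{eq:mono} gives no information. For this class \eqref{eq:goal} is proved in Appendix~\ref{app:bounded}.
\end{proof}

We now examine whether the exponent and the growth condition can be improved.

\section{Sharpness of the lower bound}\label{sec:sharp}

Minimizers of \eqref{eq:T} exist if $\alpha>0$ or $\A=I$. Indeed $\T$ is then coercive, and $\Reg$ is weakly sequentially continuous because $f\mapsto\nabla G_\sigma*f$ is compact from $L_2$ to $C(\Omega)$, see \cite{SW,HRS}. We write $\T_0=\T-\Reg$ for the quadratic part. The following theorem includes the functional of Scherzer and Weickert.

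\begin{theorem}\label{thm:sharp}
Let $\varphi$ be of class (B) or (L). Let $\A=I$, $\alpha\ge0$, $\lambda=1$, and let $g$ be a non-constant cartoon. Choose $\gamma=\gamma(\sigma)$ such that $\beta$ is a fixed, sufficiently small positive number. Then for $2<q\le\infty$ and small $\sigma$, every minimizer $f$ of \eqref{eq:T} satisfies
\[
c\,L^{-1/2}\,r^{1/q-1/2}\le\|f\|_q\le C\,L\,r^{1/q-1/2},
\qquad \TV(f)\ge c\,L^{-1}r^{-1/2}.
\]
In particular $\|f\|_\infty=\sigma^{-1/2+o(1)}$, although $g$ is bounded.
\end{theorem}

\begin{proof}
Since $\T(f)\le\T(0)$, both $\|f\|_2$ and $\Reg(f)$ are bounded. Stationarity means $F=g-(1+\alpha)f$. Note also that $\Lambda\le C/r$ and $\gamma\to\infty$.

\emph{Upper bound.} Let $B$ be a disc of radius $r$ and $B'$ the concentric disc of radius $7r$. We compare $f$ with the function $\tilde f$ that vanishes on $B$ and equals $f$ elsewhere. On $B'$ we have $|\nabla G_\sigma*\tilde f|\le C\sigma^{-3}$, so the integrand of $\Reg(\tilde f)$ is at most $C/r$ there. Outside $B'$,
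\[
|\nabla G_\sigma*(f-\tilde f)|\le C\sigma^{-3}e^{-(6r)^2/4\sigma^2}=C\sigma^6 .
\]
With \eqref{eq:flux} this gives $\Reg(\tilde f)\le\Reg(f)+Cr$. By minimality, $\int_B(f-g)^2\le\int_Bg^2+Cr$. Hence $\|F\|_{L_2(B)}\le C\sqrt r$ for every such $B$.

Tile $\R^2$ by squares of side $r$. Since $Wr\ge1$, the $L_2$ norms of the kernel $W^2k(W\cdot)$ on these squares sum to at most $CW$. Thus $\|\Pi F\|_\infty\le CW\sqrt r$. Moreover $\|F-\Pi F\|_\infty\le C\sigma^6\|Q\|_2\le C$ by \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:upper}
\|f\|_\infty+\|F\|_\infty\le CLr^{-1/2},
\end{equation}
and interpolation with the $L_2$ bound gives the upper bound for $\|f\|_q$.

\emph{Lower bounds.} It suffices to consider sequences of minimizers with $\sigma\to0$ and a weak limit $f_*$. The minimizer of $\T_0$ is the cartoon $g/(1+\alpha)$, so $\T_0(f_*)\le\min\T_0+C\beta$ by Lemma~\ref{lem:cartoon}. For small $\beta$ this is less than the minimum of $\T_0$ over constant functions. Hence $f_*$ is not constant and Theorem~\ref{thm:main} applies. With $\tilde q=q$ it gives
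\[
\|f\|_q(1+\|f\|_q)\ge cL^{-1}r^{2/q-1}\to\infty,
\]
which is the bound on $\|f\|_q$. The bound on $\TV(f)$ follows from Theorem~\ref{thm:main} and \eqref{eq:upper}.
\end{proof}

Thus, in classes (B) and (L), the first inequality of Theorem~\ref{thm:main} is optimal up to powers of $L$ for all $q,\tilde q\ge2$.

Among the diffusion functions $(1+s)^{-a}$, Theorem~\ref{thm:main} covers all $a>1/2$. These are exactly the ones with backward diffusion at large gradients. The endpoint $a=1/2$ is the smoothed total variation of Acar and Vogel \cite{AV}, and there the conclusion fails.

\begin{proposition}
Let $P(t)=\sqrt{1+t^2}-1$, which corresponds to $\theta=\lambda=1$ and $\gamma=\beta=1/2$. There are $\sigma_n\to0$ and $f_n\to f_*\notin H^1(\Omega)$ in $L_2$ such that $\Reg_n(f_n)$, $\|f_n\|_\infty$ and $\|\Reg_n'(f_n)\|_2$ are bounded.
\end{proposition}

\begin{proof}
All functions depend on $x=x_1\in[-1,1]$ only. For $0<\eta\le1/2$ let $z_\eta$ be $(1+\eta^2)^{-1/2}$ times the truncation of $(1-2|x|)/(1-\eta)$ to $[-1,1]$. Define $u_\eta$ by $u_\eta(0)=0$ and $u_\eta'=z_\eta(1-z_\eta^2)^{-1/2}$. It is periodic because $z_\eta(x+1)=-z_\eta(x)$.

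The function $z_\eta$ has two plateaus of length $\eta$, on which $u_\eta'=\pm1/\eta$. At distance $d$ from them, $|u_\eta'|\le d^{-1/2}$. So the $u_\eta$ are uniformly bounded, $\Reg(u_\eta)\le\TV(u_\eta)\le C$, and along a sequence $\eta_n\to0$ they converge to a function with two jumps of height one.

For fixed $\eta$ the function $u_\eta'$ is Lipschitz, so $G_\sigma*u_\eta'\to u_\eta'$ uniformly and in $H^1$ as $\sigma\to0$. Hence $Q\to(z_\eta,0)$ in $H^1$ and $\Reg'(u_\eta)\to-z_\eta'$ in $L_2$. Since $|z_\eta'|\le4$, we may take $f_n=u_{\eta_n}$ and $\sigma_n$ small enough.
\end{proof}

\section{Application to inverse problems and tomography}\label{sec:ct}

In this section $\varphi$ belongs to any of the classes (B), (L), (P). As before, $\sigma_n\to0$ and $\lambda_n\ge1$.

\subsection{Fixed data}

Every choice of weights has a subsequence to which one of the two parts of the next theorem applies. Along it, the penalty has no effect on the limit, or the limit has no edges, or the reconstructions blow up.

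\begin{theorem}\label{thm:fixed}
Fix $\A$, $g$ and $\alpha>0$, and let $\T_n$ be the functional \eqref{eq:T} with penalty $\Reg_n$.
\begin{enumerate}[label=\arabic*)]
\item If $\min(\gamma_n,\beta_n)\to0$, then the minimizers of $\T_n$ converge in $L_2$ to the Tikhonov solution $(\A^*\A+\alpha I)^{-1}\A^*g$.
\item Let the weights be non-degenerate. Let $f_n\rightharpoonup f_*$ with $\T_n(f_n)$ and $\|\T_n'(f_n)\|_2$ bounded. Then $f_*\in H^1(\Omega)$, or for all $q\in(2,\infty]$ and $\eps>0$
\[
\|f_n\|_q\ge\sigma_n^{1/q-1/2+\eps}\qquad\text{for large }n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Passing to subsequences, we may assume that $\gamma_n\to0$ or $\beta_n\to0$. In the first case $\Reg_n(u)\to0$ for smooth $u$, because $P(t)\le C\gamma t^2$. In the second case $\Reg_n(u)\to0$ for cartoons, by Lemma~\ref{lem:cartoon}. Both families are dense in $L_2$, and minimizers satisfy $\T_0(f_n)\le\T_0(u)+\Reg_n(u)$. So $(f_n)$ is a minimizing sequence of the continuous, strongly convex functional $\T_0$.

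2) The gradient $\Reg_n'(f_n)=\T_n'(f_n)-\A^*(\A f_n-g)-\alpha f_n$ is bounded in $L_2$. Apply Theorem~\ref{thm:main} with $\tilde q=2$.
\end{proof}

The bounds required in 2) hold for minimizers. They also hold for the output of any descent method, such as Algorithm~1 of \cite{HRS}, that starts at $0$ and stops at an iterate with gradient norm at most one.

\subsection{Vanishing noise}

Finally we let the noise tend to zero and consider
\[
\widetilde\T_n(f)=\frac12\|\A f-g_n\|_\Y^2+\alpha_n\Big(\Reg_n(f)+\frac12\|f\|_2^2\Big),
\qquad\|g_n-\A f^\dagger\|_\Y\le\delta_n .
\]
When $\Reg_n$ does not depend on $n$, this is the ratio preserving parameter choice of \cite[Theorem~2.6]{HRS}.

\begin{theorem}\label{thm:ct}
Let $\A$ be injective and let $f^\dagger$ be a non-constant cartoon. Let the weights be non-degenerate with $\sup_n\beta_n<\infty$, and let $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$. Let $f_n$ be stationary points of $\widetilde\T_n$ with $\widetilde\T_n(f_n)\le\widetilde\T_n(f^\dagger)$, for instance minimizers. Then $f_n\rightharpoonup f^\dagger$ in $L_2$, and for all $q\in(2,\infty]$ and $\eps>0$
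\[
\|f_n\|_q\ge\sqrt{\alpha_n}\;\sigma_n^{1/q-1/2+\eps}\qquad\text{for large }n .
\]
In particular $\|f_n\|_q\to\infty$ if $\alpha_n\ge\sigma_n^{a}$ for some $a<1-2/q$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cartoon} gives $\widetilde\T_n(f_n)\le C\alpha_n$. Hence $\|f_n\|_2$ and $\Reg_n(f_n)$ are bounded, and $\|\A f_n-g_n\|_\Y\le C\sqrt{\alpha_n}$. By injectivity $f_n\rightharpoonup f^\dagger\notin H^1(\Omega)$. Stationarity gives
\[
\|\Reg_n'(f_n)\|_2=\|f_n+\alpha_n^{-1}\A^*(\A f_n-g_n)\|_2\le C\alpha_n^{-1/2},
\]
and we apply Theorem~\ref{thm:main} with $\tilde q=2$.
\end{proof}

The Radon transform is bounded and injective on $L_2([-1,1]^2)$ \cite{N}, and the Shepp--Logan phantom is a cartoon. Theorem~\ref{thm:ct} therefore applies to the continuous version of the test problem of \cite{HRS}, with periodic smoothing. Under its assumptions, and if $\alpha_n\ge\sigma_n^a$ for some $a<1$, the reconstructions converge weakly to the phantom while their maximum error tends to infinity. This happens even for exact data.

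\appendix

\section{Proof of Lemma \ref{lem:remez}}\label{app:remez}

We use the following form of \cite[Lemma~1]{K}. Let $\phi$ be holomorphic in $\{|z|<5\}$ with $|\phi(0)|\ge1$, and let $M=\max_{|z|\le4}|\phi|$. Then, for every $\omega\subset[0,1]$ of positive measure,
\begin{equation}\label{eq:kov}
\sup_{[0,1]}|\phi|\le(C/|\omega|)^{C\log M}\sup_\omega|\phi|
\end{equation}
with an absolute constant $C$.

\emph{A version in two variables.} Let $\Phi\not\equiv0$ be entire on $\mathbb C^2$, and let $M(\ell)$ be the maximum of $|\Phi|$ on the polydisc $|z_1|,|z_2|\le\ell$. We claim that, for every $\omega\subset[-1,1]^2$ of positive area,
\begin{equation}\label{eq:remez2}
|\Phi(0)|\le(C/|\omega|)^{C\nu}\sup_\omega|\Phi|,\qquad \nu=\log\frac{M(16)}{M(1)}.
\end{equation}
Normalize $M(16)=1$, and let $\mu=|\Phi(y_0)|$ be the maximum of $|\Phi|$ on $[-1,1]^2$. Apply the two-constants theorem in the disc of radius $16$ slit along $[-1,1]$, first in $z_1$ and then in $z_2$. It gives $M(1)\le\mu^{\vartheta}$ with an absolute $\vartheta>0$, so $\log(1/\mu)\le\nu/\vartheta$.

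By polar coordinates around $y_0$, there is a unit vector $e$ such that $\{t\in[0,1]:y_0+3te\in\omega\}$ has measure at least $c|\omega|$. The function $\phi(z)=\Phi(y_0+3ze)/\mu$ satisfies $|\phi(0)|=1$ and $|\phi|\le1/\mu$ for $|z|\le4$. Now \eqref{eq:kov} bounds $\mu$ by the right-hand side of \eqref{eq:remez2}, and $|\Phi(0)|\le\mu$.

\emph{Choice of the scale.} Let $\Phi(z)=e\cdot\nabla v(x+rz)$, where now $e=\nabla v(x)/|\nabla v(x)|$. Then $\Phi(0)\ge\sigma^{-\eps}\tau\ge1$. The Fourier series of $v$ and the inequality $|y||\xi|\le\sigma^2|\xi|^2/4+|y|^2/\sigma^2$ show that $v$ is entire and that
\[
|\nabla v(x'+iy)|\le C\sigma^{-2}e^{|y|^2/\sigma^2}\|f\|_2\qquad(x',y\in\R^2).
\]
Hence $M(1)\le C\sigma^{-4}\le\sigma^{-5}$. The nonnegative numbers $\nu_k=\log(M(\ell_{k-1})/M(\ell_k))$ therefore satisfy $\sum_{k\ge1}\nu_k\le5L$.

Given $\eta>0$, choose $k_1$ with $\eta\sum_{k=k_0}^{k_1}1/k>5$. Then $\nu_k\le\eta L/k$ for some $k\in[k_0,k_1]$. Let
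\[
\omega=\{y\in[-1,1]^2:|\nabla v(x+\ell_kry)|<\tau\}.
\]
If $|\omega|>0$, then \eqref{eq:remez2} applied to $\Phi(\ell_k\,\cdot)$ yields $\eps L\le C\eta Lk^{-1}\log(C/|\omega|)$. This means $|\omega|\le Ce^{-\eps k/(C\eta)}$. For $\eta$ small in terms of $\eps$ we obtain $|\omega|\le C\ell_k^2$, which is \eqref{eq:density}. \qed

\section{Proof of Theorem \ref{thm:main} in class (B)}\label{app:bounded}

We continue the proof of Theorem~\ref{thm:main}. We know that $\Theta\to0$, that $\Lambda\ge c/r$ and that \eqref{eq:moderate} holds, and we have to prove \eqref{eq:goal}. Put
\[
U=\{|\nabla v|<\tau\},\qquad \Sigma=\frac{S}{\Lambda\,p(\infty)}.
\]
In class (B) we have $s\varphi(s)\le Cp(s)\le C$ and $s\varphi(s)\to0$. Since $\tau/\lambda\to\infty$ and $\int E\le C$, it follows that
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_\infty\le C,\qquad \|\Sigma\|_1+|\Omega\setminus U|\le Cr,\qquad \sup_{\Omega\setminus U}|\Sigma-I|\to0 .
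\end{equation}
The idea is to move the jump of $v$ into a layer where $\Sigma$ is close to $I$, and then to use that $\Sigma$ is almost free of divergence.

Fix a smooth field $Y$, a level $H\ge1$ and a large $k_0$. Let $v^H$ be the truncation of $v$ to $[-H,H]$. In Steps 1--3, $C$ may depend on $Y$ and $H$, and $C'$ may depend on $k_0$ as well.

\emph{Step 1: a cut-off function.} Apply Lemma~\ref{lem:remez} with $\eps=1/8$. For $k_0\le k\le k_1$ let $K_k$ be the set of $x\in K$ for which \eqref{eq:density} holds, so that $K=\bigcup_kK_k$. Choose a maximal subset $\{x_{k,i}\}_i$ of $K_k$ that is $\ell_kr/2$-separated in the maximum norm.

For fixed $k$ the squares $D_k(x_{k,i})$ have bounded overlap. As $k_0$ is large, at least half of each square lies outside $U$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:area}
\sum_i|D_k(x_{k,i})|\le Cr .
\end{equation}
Let $\chi_{k,i}$ be a smooth function with values in $[0,1]$, supported in $D_k(x_{k,i})$ and equal to one on the concentric square of half the side. We require $|D^j\chi_{k,i}|\le C(\ell_kr)^{-j}$ for $j=1,2$. Put $\zeta=\prod_{k,i}(1-\chi_{k,i})$. Then $\zeta=0$ on $K$, and $\nabla\zeta=0$ there because $\zeta\ge0$. Moreover
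\[
|\{\zeta\ne1\}|\le C'r,\qquad|\nabla\zeta|\le C'/r,\qquad|D^2\zeta|\le C'/r^2 .
\]
By \eqref{eq:density} and \eqref{eq:area},
\begin{equation}\label{eq:leak}
\int_U|\nabla\zeta|\le\sum_{k=k_0}^{k_1}\frac{C}{\ell_kr}\,\ell_k^2\,r\le C\ell_{k_0}.
\end{equation}
Let $w=\zeta v^H$ and write $\nabla w=a+d$, with $a=v^H\nabla\zeta$ and $d=\zeta\nabla v^H$. Then $d=0$ on $K$ and $|d|\le|\nabla v|$. Since $\int_{\Omega\setminus K}|\nabla v|\le C$ by \eqref{eq:moderate}, we have
\begin{equation}\label{eq:w}
|w|\le H,\qquad\|a\|_1+\|\nabla w\|_1\le C',\qquad\|Da\|_1\le C'/r .
\end{equation}

\emph{Step 2: for fixed $\eps\in(0,1]$ and $\Sigma_\eps=G_{\eps r}*\Sigma$, we have $\int Y\cdot\Sigma_\eps a\to0$.} Fix $\kappa\ge1$ and let $\bar w=G_{\kappa r}*w$. Since $|\nabla\bar w|\le C/(\kappa r)$, \eqref{eq:Sigma} gives
\[
\Big|\int Y\cdot\Sigma_\eps\nabla\bar w\Big|\le C/\kappa .
\]
By \eqref{eq:w}, $\|w-\bar w\|_1\le C'\kappa r$ and $|w-\bar w|\le2H$. Hence $\|w-\bar w\|_{m'}\le C'\kappa r^{1-1/m}$. Lemma~\ref{lem:stress} and $\Lambda\ge c/r$ give $\|\dv\Sigma_\eps\|_m\le C_\eps(r^{1/m-1}\Theta+\sigma)$. Integrating by parts,
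\begin{align*}
\Big|\int Y\cdot\Sigma_\eps\nabla(w-\bar w)\Big|
&=\Big|\int(w-\bar w)\,(Y\cdot\dv\Sigma_\eps+\Sigma_\eps:DY)\Big|\\
&\le C'C_\eps\,\kappa\,(\Theta+\sigma)+Cr\longrightarrow0 .
\end{align*}
As $\kappa$ is arbitrary, $\int Y\cdot\Sigma_\eps\nabla w\to0$. Furthermore $\|\Sigma_\eps\|_2\le C\sqrt r$ by \eqref{eq:Sigma}, so \eqref{eq:moderate} with $u=|\Sigma_\eps Y|$ shows that $\int Y\cdot\Sigma_\eps d\to0$. Subtracting proves the claim.

\emph{Step 3: removing $\Sigma_\eps$.} We have
\[
\int Y\cdot(\Sigma_\eps-I)a=\int(\Sigma-I):G_{\eps r}*(Y\otimes a).
\]
By \eqref{eq:w}, omitting the convolution on the right causes an error of at most $C'\eps$. The remaining integral is at most $C\ell_{k_0}$ over $U$ by \eqref{eq:leak}, and it is $o(1)$ over $\Omega\setminus U$ by \eqref{eq:Sigma} and \eqref{eq:w}. The field $a$ does not depend on $\eps$. Using Step~2 and letting $\eps\to0$, we obtain
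\[
\limsup_n\Big|\int Y\cdot a\Big|\le C\ell_{k_0}.
\]

\emph{Step 4: conclusion.} Since $\|v^H-w\|_1\to0$,
\[
\int v^H\dv Y=-\int Y\cdot a-\int Y\cdot d+o(1).
\]
We estimate the last integral by \eqref{eq:moderate}, and let $n\to\infty$ and then $k_0\to\infty$. This gives
\[
\limsup_n\Big|\int v^H\dv Y\Big|\le C\,\|Y\|_2\limsup_n\gamma_n^{-1/2},
\]
where $C$ is now the constant of \eqref{eq:moderate}, independent of $Y$ and $H$. Finally $\|v-v^H\|_1\le\|v\|_2^2/H$ and $v\rightharpoonup f_*$. Letting $H\to\infty$ proves \eqref{eq:goal}. \qed

\end{document}
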